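# STRONG CONVERGENCE TO FIXED POINTS OF NONEXPANSIVE MAPPINGS IN EVERY BANACH SPACE WITH THE FIXED POINT PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an iteration which, in every Banach space with the fixed point property, converges strongly to a fixed point of every nonexpansive self-mapping of a closed convex set that has one. By a recent preprint of OpenAI, this covers all reflexive spaces. Each step uses finitely many evaluations, midpoints and comparisons of distances. The iteration also finds a common fixed point, when there is one, of countably many nonexpansive mappings, provided that they commute and the space has the fixed point property, or that the space is reflexive and strictly convex. These hypotheses cannot simply be omitted. No deterministic method is always weakly convergent to a solution for one nonexpansive mapping on certain bounded closed convex subsets of $c_0$ and $\ell_1$, or for two nonexpansive mappings in a certain uniformly smooth renorming of $\ell_2$.

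2020 *Mathematics Subject Classification.* 47H09, 47H10, 47J26, 46B10.

*Key words and phrases.* Nonexpansive mapping, strong convergence, fixed point property, reflexive space, common fixed point, shrinking method.

## 1. Introduction

Let $E$ be a real Banach space. The letter $C$ always stands for a nonempty closed convex subset of $E$, and $F(T)$ for the fixed point set of a mapping $T:C\to C$. The mapping is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$. It is *quasi-nonexpansive* if $F(T)\ne\emptyset$ and this inequality holds for $x\in C$ and $y\in F(T)$. It is a *pseudo-contraction* if
$$\|x-y\|\le\|(1+r)(x-y)-r(Tx-Ty)\|,\quad\forall x,y\in C,\ r>0,\tag{1.1}$$
and it is *generalized hybrid* [11] if, for some $\alpha,\beta\in\mathbb R$ and all $x,y\in C$,
$$\alpha\|Tx-Ty\|^2+(1-\alpha)\|x-Ty\|^2\le\beta\|Tx-y\|^2+(1-\beta)\|x-y\|^2.\tag{1.2}$$

In a Hilbert space, the shrinking projection method of Takahashi, Takeuchi and Kubota [23] converges strongly to a fixed point of a nonexpansive mapping that has one. It depends on the convexity of the sets $\{z:\|y-z\|\le\|x-z\|\}$, which is lost in Banach spaces. One response is to change the class of mappings. Suppose that $E$ is smooth with duality mapping $J$, and put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. For $\eta<1$, a mapping $U$ with a fixed point is *$\eta$-demigeneralized* if
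$$2\langle x-q,Jx-JUx\rangle\ge(1-\eta)\phi(x,Ux),\quad\forall x\in C,\ q\in F(U).\tag{1.3}$$
This condition confines $q$ to a half-space, and Takahashi used it as follows.

**Theorem 1.1** ([22]). *Suppose that $E$ is uniformly convex and uniformly smooth and that $JC$ is closed and convex. Let $A$ be maximal monotone and let $S,T:C\to C$ be demiclosed and demigeneralized, with $\Omega=F(S)\cap F(T)\cap A^{-1}0\neq\emptyset$. Then a shrinking projection method, which evaluates $S$, $T$ and a generalized resolvent of $A$ once per step, converges strongly to a point of $\Omega$.*

The consequences of this theorem for nonexpansive mappings, strict pseudo-contractions and generalized hybrid mappings [22, Theorems 4.5 and 4.6] are confined to Hilbert spaces. For nonexpansive mappings in Banach spaces, the basic result concerns Halpern's iteration.

**Theorem 1.2** ([18, 20]). *If $E$ is uniformly smooth, $T:C\to C$ is nonexpansive and $F(T)\ne\emptyset$, then for every $x_1\in C$ the sequence $x_{n+1}=\frac1{n+1}x_1+\frac n{n+1}Tx_n$ converges strongly to a fixed point of $T$.*

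There are versions for reflexive spaces with a uniformly Gâteaux differentiable norm or a weakly continuous duality mapping, and for Lipschitz pseudo-contractions; see [4, 20, 25]. The projection method of Matsushita and Takahashi [13] works in smooth uniformly convex spaces, but each step uses the values of $T$ on all of $C$.

The classical schemes do fail in general. Mann's iteration need not converge strongly even in a Hilbert space [7], and Halpern's iteration can diverge in a plane. Indeed, give $[0,1]\times\mathbb R$ the $\ell_1$ norm and let
$$T(s,t)=\big(0,\ t+\tfrac s2\sin\log s\big),\qquad T(0,t)=(0,t).$$
Then $T$ is nonexpansive. For $x_1=(1,0)$, the second coordinate of $x_n$ is $-\frac1{2n}\sum_{j<n}\sin\log j$, which has no limit. Oscillation of this kind is familiar from stochastic games [24].

We ask in which spaces some method using finitely many evaluations per step converges strongly. Our main result, Theorem 3.3, shows that for one nonexpansive mapping the fixed point property is enough. With the existence theorem of [15], this gives strong convergence in every reflexive Banach space. For several mappings that need not commute, reflexivity and strict convexity are enough. Uniform smoothness is not enough, whichever deterministic method is used (Theorem 3.6). We also show that one mapping can defeat every such method in $c_0$ and $\ell_1$ (Theorem 3.7), and we obtain a characterization of reflexivity (Theorem 3.8).

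The method shrinks invariant convex sets, rather than intersections of half-spaces. Near a fixed point, the smallest invariant closed convex set containing a given point is small. Finitely many evaluations cannot in general confirm that such a set is small, but they will eventually reveal that it is large. We therefore keep, at each scale, the first candidate that has not been refuted.

This selection rule is Gold's identification by enumeration [8]. The condition on invariant sets, and the use of convex semigroups to obtain retractions, come from Bruck [2]. Theorem 3.2 is a Banach space counterpart of the weak-to-strong principle of Bauschke and Combettes [1]. Related computability questions in uniformly convex spaces were studied by Neumann [14].

The method contains an exhaustive search. We claim no rate for the distance to the limit, and the limit is not identified as a nearest fixed point. For one mapping, however, the residual after $N$ evaluations can be made $o(1/N)$ (Theorem 4.1).

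## 2. Preliminaries

We write $\mathbb N=\{1,2,\dots\}$ and $t_+=\max\{t,0\}$. A mapping $U$ is *demiclosed* if $y_n\rightharpoonup p$ and $y_n-Uy_n\to0$ imply $Up=p$.

The space $E$ has the *fixed point property* if every nonexpansive self-mapping of a nonempty bounded closed convex subset of $E$ has a fixed point. Examples are reflexive spaces with normal structure [10], uniformly nonsquare spaces [6] and a renorming of $\ell_1$ [12]. The next theorem is taken from a recent preprint. We use it only in the last sentence of Theorem 3.3 and in the implication (1)$\Rightarrow$(2) of Theorem 3.8.

**Theorem 2.1** ([15]). *Every real reflexive Banach space has the fixed point property.*

**Theorem 2.2** ([3]). *If $E$ has the fixed point property and $K\subset E$ is nonempty, bounded, closed, convex and separable, then every commuting family of nonexpansive self-mappings of $K$ has a common fixed point.*

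**Lemma 2.3** ([5]). *If $U$ is a continuous pseudo-contraction of a closed convex set $K\subset E$ into itself, then for each $y\in K$ there is $z\in K$ with $2z-Uz=y$.*

**Lemma 2.4** ([17, 21]). *Every nonreflexive Banach space contains a basic sequence $\{v_j\}_{j\ge0}$ with $\inf_j\|v_j\|>0$ and $\sup_m\|\sum_{j=1}^mv_j\|<\infty$.*

**Lemma 2.5** ([9]). *In a smooth uniformly convex space, if $\{y_n\}$ is bounded and $\phi(y_n,z_n)\to0$, then $y_n-z_n\to0$.*

A *method* on $C$ for finitely many unknown mappings proceeds in rounds. In round $n$ it chooses an output $x_n\in E$ and a query $z_n\in C$, as arbitrary functions of the earlier answers. It is then told the values of the mappings at $z_n$. It knows $C$ and the norm, and its memory and computing power are unlimited. Any deterministic iteration with finitely many evaluations per step has this form, if its latest iterate is repeated as the output.

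An *inexact method* also chooses $\delta_n>0$, and receives only a point of $C$ within $\delta_n$ of each true value. It is required to converge for all such answers.

Let $\{T_l\}$ be a finite or countable family of self-mappings of $C$. A set is *invariant* if every $T_l$ maps it into itself. A *word* is an expression obtained from the identity $I$ by finitely many uses of the rules
$$w\mapsto T_lw,\qquad (w,w')\mapsto\tfrac12(w+w').$$
Fix an enumeration $w_1=I,w_2,w_3,\dots$ of these expressions, depending only on the number of mappings. Substituting one word for $I$ in another gives a word, so words are closed under composition. Put
$$O(y)=\{w_jy:j\in\mathbb N\},\qquad K(y)=\overline{O(y)}.$$
The set $K(y)$ is closed, separable and stable under midpoints, and hence convex. It lies in every invariant closed convex set containing $y$. If the $T_l$ are continuous, it is itself invariant.

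Suppose that the $T_l$ are quasi-nonexpansive. Then $\Omega=\bigcap_lF(T_l)$ is closed, because $q_n\in\Omega$ and $q_n\to q$ give $\|T_lq-q_n\|\le\|q-q_n\|\to0$. By induction on words,
$$\|wy-q\|\le\|y-q\|,\quad\forall y\in C,\ q\in\Omega.\tag{2.1}$$

## 3. Main Results

We first describe the method in a complete metric space $(X,d)$. Let $\{w_1=I,w_2,\dots\}$ be a family of self-mappings of $X$ that is closed under composition, and define $O(y)$ as above. Given points $u_1,u_2,\dots\in X$, define a mapping $W_n$ for each $n\in\mathbb N$ by
$$\begin{cases}
V_{n,0}=I,\\
C_{n,k}=\Big\{i\le n:\ d\big(w_jw_iV_{n,k-1}u_m,\ w_iV_{n,k-1}u_m\big)\le\frac1k+\frac1n\ \ \forall j\le n,\ m\le k\Big\},\\
V_{n,k}=w_{\min C_{n,k}}V_{n,k-1},\qquad k=1,\dots,n,\\
W_n=V_{n,n},
\end{cases}\tag{3.1}$$
where $\min\emptyset=1$. When all $u_m$ are equal to one point $x$, we call $x_n=W_nx$ the *shrinking orbit sequence* starting from $x$.

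**Lemma 3.1.** *Let $\Omega\subset X$ be closed, and assume the following:*

(A) *for every $y\in X$, the closure of $O(y)$ meets $\Omega$;*

(B) *for every $p\in\Omega$, $\operatorname{diam}O(y)\to0$ as $y\to p$.*

*Then, for each $m$, the sequence $\{W_nu_m\}$ converges to a point of $\Omega$. This remains true if, for all large $n$, the distances in (3.1) are computed with errors of at most $1/n$.*

*Proof.* Put $\rho(y)=\sup_jd(w_jy,y)$. Then
$$\rho(y)\le\operatorname{diam}O(y)\le2\rho(y),\qquad O(w_iy)\subset O(y).\tag{3.2}$$
By (A) and (B), for every $y$ and $\varepsilon>0$ there is $w$ in the family with $\operatorname{diam}O(wy)\le\varepsilon$. By (3.2), this bound survives the application of further members of the family. Treating finitely many points $y_1,\dots,y_k$ one after another, we obtain a single $w$ with $\rho(wy_m)\le\varepsilon$ for all $m\le k$.

We can therefore define $V_0=I$ and $V_k=w_{i_k}V_{k-1}$, where
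$$i_k=\min\big\{i\in\mathbb N:\ \rho(w_iV_{k-1}u_m)\le1/k\ \ \forall m\le k\big\}.$$
We claim that, for each $k$,
$$V_{n,k}=V_k\quad\text{for all sufficiently large }n.\tag{3.3}$$
This is clear for $k=0$. Assume it for $k-1$, and let $n$ be large. For $i=i_k$, all the true distances in (3.1) are at most $1/k$. The computed ones are then at most $1/k+1/n$, so $i_k\in C_{n,k}$. For each $i<i_k$, there are $j\in\mathbb N$, $m\le k$ and $\gamma>0$ with
$$d(w_jw_iV_{k-1}u_m,\ w_iV_{k-1}u_m)=1/k+\gamma.$$
Thus $i\notin C_{n,k}$ once $n\ge j$ and $2/n<\gamma$. There are only finitely many such $i$, so $\min C_{n,k}=i_k$ for large $n$. This proves (3.3).

Fix $m$ and put $D_k=\overline{O(V_ku_m)}$ for $k\ge m$. By (3.2), these closed sets decrease and $\operatorname{diam}D_k\le2/k$. Their intersection is a single point $p$. Each $D_k$ meets the closed set $\Omega$, so $p\in\Omega$.

For fixed $k\ge m$ and large $n$, (3.3) shows that $W_n=wV_k$ for some $w$ in the family. Hence $W_nu_m\in D_k$ and $d(W_nu_m,p)\le2/k$. Since $k$ is arbitrary, $W_nu_m\to p$. $\square$

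From now on $X=C$ and the $w_j$ are the words of Section 2. The next theorem determines exactly when the method works.

**Theorem 3.2.** *Let $E$ be any Banach space. Let $\{T_l\}$ be a finite or countable family of continuous quasi-nonexpansive self-mappings of $C$ with $\Omega=\bigcap_lF(T_l)\ne\emptyset$. The following are equivalent:*

(1) *every nonempty invariant closed convex subset of $C$ meets $\Omega$;*

(2) *for every $x\in C$, the shrinking orbit sequence converges strongly to a point of $\Omega$;*

(3) *for every $x\in C$, some sequence in $K(x)$ converges weakly to a point of $\Omega$.*

*Proof.* Condition (B) follows from (2.1). Since $K(y)$ is invariant, (1) implies (A), and Lemma 3.1 gives (2). Clearly (2) implies (3). Assume (3), and let $x$ belong to an invariant closed convex set $K$. The set $K(x)$ is weakly closed, so it meets $\Omega$. Since $K(x)\subset K$, we obtain (1). $\square$

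The Mann and Ishikawa iterates of $x$, the Halpern iterates with anchor $x$, and their averages all lie in $K(x)$. So whenever one of these schemes converges weakly to a common fixed point from every starting point, the shrinking orbit sequence converges strongly. We come to the main theorem.

**Theorem 3.3.** *Let $\{T_l\}$ be a finite or countable family of nonexpansive self-mappings of $C$ with $\Omega=\bigcap_lF(T_l)\ne\emptyset$. Assume one of the following:*

(a) *$E$ has the fixed point property, and the family consists of one mapping or is commuting;*

(b) *$E$ is reflexive and strictly convex.*

*Then the following hold, even if distances and errors are measured in another equivalent norm.*

(1) *For every $x\in C$, the shrinking orbit sequence converges strongly to a point of $\Omega$.*

(2) *If $C$ is separable and $\{u_m\}$ is dense in $C$, then $W_nx\to Rx$ for all $x\in C$, where $R$ is a nonexpansive retraction of $C$ onto $\Omega$.*

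(3) *There are $\varepsilon_n>0$, depending only on the enumeration of words, such that (1) remains true when every evaluation in step $n$ returns a point of $C$ within $\varepsilon_n$ of the true value.*

*By Theorem 2.1, these conclusions hold for one mapping, and for countable commuting families, in every reflexive Banach space.*

*Proof.* Fix $q\in\Omega$ and $y\in C$. By (2.1), the invariant separable closed convex set $K(y)$ is bounded. In case (a) it meets $\Omega$, by the fixed point property for one mapping and by Theorem 2.2 for a commuting family.

In case (b), $K(y)$ has a unique point $p$ nearest to $q$. Since $T_lp\in K(y)$ and $\|T_lp-q\|\le\|p-q\|$, we have $T_lp=p$ for all $l$.

Thus (A) holds in both cases, and (B) follows from (2.1). Neither condition is affected by passing to an equivalent norm. Lemma 3.1 now gives (1).

In (2), the $W_n$ are nonexpansive and converge on a dense set to points of the closed set $\Omega$. They therefore converge everywhere to a nonexpansive mapping $R:C\to\Omega$. Each $W_n$ fixes the points of $\Omega$, and so does $R$.

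For (3), note that step $n$ uses only compositions of at most $n+1$ words from $w_1,\dots,w_n$. Let $L_n\ge1$ bound the number of occurrences of the letters $T_l$ in these expressions, and put $\varepsilon_n=1/(n^2L_n)$. Midpoints and nonexpansive mappings do not enlarge errors. By induction on expressions, each computed point has error at most $cL_n\varepsilon_n=c/n^2$, where $c$ depends only on the two norms. For large $n$, the computed distances have error at most $1/n$. Lemma 3.1 applies, and the error in the output tends to zero. $\square$

We next show that the hypotheses cannot simply be dropped. In each proof we run an arbitrary method and build the mappings round by round, without contradicting any earlier answer. The resulting outputs are then exactly those which the method produces on the final mappings.

Given $\psi\in E^*$ and outputs $\{x_n\}$, put $\sigma_0=0$ and
$$\sigma_n=\begin{cases}1,&\psi(x_n)<1/3,\\0,&\psi(x_n)>2/3,\\\sigma_{n-1},&\text{otherwise.}\end{cases}$$
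The number $\sigma_n$ is known before the $n$th answer is given. We shall arrange that the solution set $\Omega$ is nonempty and has the following property:
$$\text{if }\sigma_n=i\text{ for all large }n,\text{ then }|\psi(q)-i|<1/3\text{ for all }q\in\Omega.\tag{3.4}$$

**Lemma 3.4.** *If (3.4) holds, then $\{x_n\}$ does not converge weakly to a point of $\Omega$.*

*Proof.* Suppose that $x_n\rightharpoonup q$. The inequalities $\psi(x_n)<1/3$ and $\psi(x_n)>2/3$ cannot both hold infinitely often. Hence $\sigma_n$ is eventually equal to some $i$. By the definition of $\sigma_n$, we have $|\psi(x_n)-i|\ge1/3$ for large $n$. Thus $|\psi(q)-i|\ge1/3$, and $q\notin\Omega$. $\square$

**Lemma 3.5.** *Let $X$ be an infinite-dimensional Banach space, and let $e\in X$ and $\psi\in X^*$ satisfy $\|e\|=\|\psi\|=\psi(e)=1$. Suppose that in round $n$ we receive $y_n\in X$ and $\sigma_n\in\{0,1\}$, and must announce a number $a_n$. We can do this so that there is a $1$-Lipschitz function $h:X\to[0,1]$ with $h(y_n)=a_n$ for all $n$, whose zero set $\Omega$ is nonempty and satisfies (3.4).*

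*Proof.* Put $r_d=10^{-d}/4$ for $d\ge0$. We build two decreasing chains of closed balls with radii $r_0,r_1,\dots$. Chain $i\in\{0,1\}$ starts with $B(ie,r_0)$, so the two chains are disjoint.

By Riesz's lemma, there are unit vectors $e_1,e_2,\dots$ at mutual distances at least $1$. For any ball $B(a,r)$, the balls $B(a+\frac r3e_j,\frac r{10})$ are pairwise disjoint and lie in the interior of $B(a,r/2)$. In round $n$, let $B(a,r)$ be the last ball of chain $\sigma_n$. Append to that chain one of these smaller balls which misses $y_1,\dots,y_n$.

To each ball $B=B(a,r)$ of the two chains attach the function
$$b_B(x)=\min\{r/2,\ (r-\|x-a\|)_+\},$$
and put
$$h=\sum_{d\ge0}\frac{r_d}2-\sum_Bb_B.$$
The closed shells $\{r/2\le\|x-a\|\le r\}$ of the balls are pairwise disjoint. A finite sum of the $b_B$ is therefore locally $1$-Lipschitz, and hence $1$-Lipschitz. The series converges uniformly, so $h$ is $1$-Lipschitz. Moreover, $0\le h\le1$.

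Balls added after round $n$ miss $y_n$. Thus $h(y_n)$ is already determined in round $n$, and we announce this value.

Finally, $h(x)=0$ if and only if $x$ belongs to all the balls of an infinite chain. At least one chain is infinite, so $\Omega\neq\emptyset$. If $\sigma_n=i$ eventually, the other chain is finite and $\Omega\subset B(ie,1/4)$. This gives (3.4). $\square$

**Theorem 3.6.** *Every infinite-dimensional Banach space $E$ has an equivalent norm with the following property. For every method on $E$, there are two nonexpansive retractions $S,T:E\to E$ with $F(S)\cap F(T)\ne\emptyset$ for which the outputs do not converge weakly to a common fixed point.*

*If $E$ is a Hilbert space and $\delta>0$, this norm can be chosen uniformly smooth and $(1+\delta)$-equivalent to the given one.*

*Proof.* Write $E=X\oplus\mathbb Rv$, where $X$ is a closed hyperplane and $\|v\|=1$. Let $P$ be the projection onto $X$ along $v$. In the Hilbert case, take $P$ orthogonal. Otherwise, replace the norm by $\|Pz\|+\|z-Pz\|$. In both cases $\|P\|=1$.

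Let $|\cdot|$ be the norm whose unit ball is $B_E+[-\delta v,\delta v]$. Then $|z|\le\|z\|\le(1+\delta)|z|$, and
$$\|Pz\|\le|z|,\qquad |x+tv|\le\max\{\|x\|,|t|/\delta\}\quad(x\in X,\ t\in\mathbb R).\tag{3.5}$$
The dual norm is $\|z^*\|+\delta|\langle v,z^*\rangle|$. In the Hilbert case it is the sum of a uniformly convex norm and a continuous seminorm, so it is uniformly convex. Hence $|\cdot|$ is then uniformly smooth.

For a $1$-Lipschitz function $h$ on $X$, put
$$S=P,\qquad Tz=Pz+\delta h(Pz)v.$$
Both mappings are retractions, and both are $|\cdot|$-nonexpansive by (3.5). Their common fixed points are the zeros of $h$. To answer a query $z_n$, we need only the number $h(Pz_n)$. Choose $e$ and $\psi$ as in Lemma 3.5, define $\sigma_n$ by means of $\psi\circ P$, and apply that lemma with $y_n=Pz_n$. Lemma 3.4 finishes the proof. $\square$

In the uniformly smooth space just constructed, Theorem 1.2 finds a fixed point of either mapping separately. The obstruction arises only when the two are considered together.

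**Theorem 3.7.** *Suppose that $E$ contains an isometric linear copy of $c_0$ or $\ell_1$. Then $E$ has a bounded closed convex subset $C$ with the following property. For every method on $C$, there is a nonexpansive $T:C\to C$ with $F(T)\ne\emptyset$ for which the outputs do not converge weakly to a fixed point.*

*Proof.* Functionals defined on the subspace are extended to $E$ by the Hahn–Banach theorem.

Identify $c_0$ with $c_0\oplus_\infty c_0$, and let $C$ be its ball of radius $2$ about the origin. For $h$ as in Lemma 3.5, put
$$T(x,y)=\big(x,(h(x),y_1,y_2,\dots)\big).$$
This is a nonexpansive self-mapping of $C$. A constant sequence in $c_0$ is zero, so $F(T)=h^{-1}(0)\times\{0\}$. Lemmas 3.4 and 3.5, applied in the first factor, give the result.

In the second case, write the elements of $\ell_1$ as families $y=(y^{i,k})$ of blocks $y^{i,k}\in\ell_1$, where $i\in\{0,1\}$ and $k\in\mathbb N$. Let $C$ consist of those $y\ge0$ for which there is $s\in[0,1]$ with
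$$\|y^{1,k}\|=2^{-k}s,\qquad\|y^{0,k}\|=2^{-k}(1-s),\quad\forall k\in\mathbb N.$$
This set is bounded, closed and convex. Let $\psi$ be the sum of all coordinates with $i=1$, so that $\psi(y)=s$.

For nonnegative $\theta,\xi\in\ell_1$, put
$$R_\theta\xi=\Big(\sum_j(\xi_j-\theta_j)_+,\ \min\{\xi_1,\theta_1\},\ \min\{\xi_2,\theta_2\},\dots\Big).$$
The mapping $R_\theta$ preserves the norm of nonnegative vectors, and it agrees with the right shift when $\xi\le\theta$. It is nonexpansive, because
$$|(a-t)_+-(b-t)_+|+|\min\{a,t\}-\min\{b,t\}|=|a-b|.$$
For $a\ge0$, define $\xi_1=a$ and $\xi_{j+1}=\min\{a,\theta_1,\dots,\theta_j\}$. Then $\xi\in\ell_1$ and $\sum_j(\xi_j-\theta_j)_+=\sum_j(\xi_j-\xi_{j+1})=a$, so $R_\theta\xi=\xi$. The norm of $\xi$ increases continuously from $0$ to $\infty$ with $a$. Thus $R_\theta$ has nonnegative fixed points of every norm, whereas the shift fixes only $0$.

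The mapping $T$ acts blockwise. Initially every block carries the shift. In round $n$, take the first block $(\sigma_n,k)$ which still carries the shift. Replace the shift there by $R_\theta$, where $\theta$ is the coordinatewise maximum of the corresponding blocks of $z_1,\dots,z_n$. Answer with the current mapping. No replacement changes an earlier answer, and the final $T$ is a nonexpansive self-mapping of $C$.

Some $i$ occurs infinitely often in $\{\sigma_n\}$. All blocks $(i,k)$ are then replaced, so $T$ has a fixed point with $s=i$. If $\sigma_n=i$ eventually, some block $(1-i,k)$ keeps the shift, and every fixed point has $s=i$. Thus (3.4) holds, and Lemma 3.4 applies. $\square$

The method of Theorem 3.3 does not need to know the norm in which the mapping is nonexpansive. In this form it characterizes reflexivity. Let $\mathcal N(C)$ be the class of mappings $T:C\to C$ which have a fixed point and are nonexpansive for some equivalent norm of $E$. The norm may depend on $T$.

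**Theorem 3.8.** *For a Banach space $E$, the following are equivalent:*

(1) *$E$ is reflexive;*

(2) *for every $C$, some inexact method converges strongly to a fixed point of every $T\in\mathcal N(C)$;*

(3) *for every $C$, some inexact method converges weakly to a fixed point of every $T\in\mathcal N(C)$.*

*Proof.* Theorems 2.1 and 3.3(3) show that (1) implies (2), and (2) clearly implies (3).

Suppose that $E$ is not reflexive. Take $\{v_j\}_{j\ge0}$ from Lemma 2.4. Let $Y$ be its closed span and $\kappa$ its basis constant, and put $M=\sup_m\|\sum_{j=1}^mv_j\|$. The coordinates $y_j$ of each $y\in Y$ tend to zero. Summation by parts gives two facts:

(i) if $b_1\ge b_2\ge\dots$ and $b_j\to0$, then $\sum_{j\ge1}b_jv_j$ converges and has norm at most $Mb_1$;

(ii) if $\{a_j\}_{j\ge0}\subset[0,1]$ has total variation at most $2$, then $\|\sum_ja_jy_jv_j\|\le3\kappa\|y\|$ for $y\in Y$.

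Let $C=\{y\in Y:0\le y_0\le1\}$, and let $\psi\in E^*$ extend the coordinate $y_0$. Given an inexact method, we construct a mapping of the form
$$Ty=y+\sum_{j\ge1}c_j\big(y_0p_j^1+(1-y_0)p_j^0-y_j\big)v_j.\tag{3.6}$$
Start with $c_0=p_0^0=p_0^1=1$. In round $n$, put
$$p_n^{\sigma_n}=\tfrac12p_{n-1}^{\sigma_n},\qquad p_n^{1-\sigma_n}=p_{n-1}^{1-\sigma_n}.$$
Choose $0<c_n\le c_{n-1}/2$ so small that, for every $m\le n$, the $n$th term of (3.6) at $y=z_m$ has norm at most $2^{-n}\delta_m$. Answer the query $z_n$ by (3.6) with the sum restricted to $j\le n$. This answer lies in $C$ and is within $\delta_n$ of the final value $Tz_n$.

The mapping $T:C\to C$ is affine. For $m\in\mathbb N$, its linear part $L$ satisfies
$$L^my=y_0v_0+\sum_{j\ge1}a_jy_jv_j+y_0\sum_{j\ge1}(1-a_j)(p_j^1-p_j^0)v_j,\qquad a_j=(1-c_j)^m.$$
Here $a_j$ increases to $1$, and both sequences $\{(1-a_j)p_j^i\}$ decrease to $0$. By (i) and (ii), $\|L^m\|\le K:=3\kappa+2M$. Hence $|y|=\sup_{m\ge0}\|L^my\|$ is an equivalent norm on $Y$ for which $T$ is nonexpansive. The formula $\inf_{y\in Y}(|y|+K\|z-y\|)$ extends it to an equivalent norm on $E$.

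A point $y\in C$ is fixed if and only if $y_j=y_0p_j^1+(1-y_0)p_j^0$ for all $j\ge1$. Some $i$ occurs infinitely often in $\{\sigma_n\}$. Then $p_j^i\to0$, and (i) gives a fixed point with $y_0=i$. Thus $T\in\mathcal N(C)$.

If $\sigma_n=i$ eventually, then $p_j^{1-i}$ has a positive limit. Since $y_j\to0$, every fixed point has $y_0=i$. So (3.4) holds, and (3) fails by Lemma 3.4. $\square$

The norm in this last counterexample depends on the mapping, while in Theorems 3.6 and 3.7 it is fixed and the evaluations are exact. We do not know whether the conclusion of Theorem 3.7 holds in every space without the fixed point property.

## 4. Applications

We begin with the residual. In the worst case it cannot be of smaller order than $1/N$ after $N$ evaluations, even in Hilbert spaces [16]. Strong convergence is compatible with a slightly better order for each individual mapping.

**Theorem 4.1.** *Suppose that $E$ has the fixed point property. There is a method on $C$ such that, for every nonexpansive $T:C\to C$ with $F(T)\ne\emptyset$, the output $y_N$ after $N$ evaluations converges strongly to a fixed point and satisfies $N\|y_N-Ty_N\|\to0$.*

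*Proof.* We first recall an estimate of Sabach and Shtern [19]. Let $a\in C$, $p\in F(T)$ and
$$h_0=a,\qquad h_n=\tfrac2{n+2}a+\tfrac n{n+2}Th_{n-1}.$$
Then $\|h_n-p\|\le\|a-p\|$ and $\|a-Th_n\|\le D:=2\|a-p\|$. The numbers $d_n=\|h_{n+1}-h_n\|$ satisfy $d_0\le D/3$ and
$$d_n\le\frac{n+1}{n+3}d_{n-1}+\frac{2D}{(n+2)(n+3)}.$$
By induction, $(n+2)(n+3)d_n\le2D(n+1)$. Hence
$$\|h_n-Th_n\|\le d_n+\frac{2D}{n+3}\le\frac{8\|a-p\|}{n+3}.\tag{4.1}$$

The method works in stages $k=1,2,\dots$. In stage $k$, spend $2^k$ evaluations on continuing the computation of the shrinking orbit sequence, and let $a_k$ be its latest completed term. Then compute $h_{2^k}$ with $a=a_k$. Use this point as the output until the next stage ends.

By Theorem 3.3, $a_k\to p$ for some $p\in F(T)$. The output of stage $k$ is within $\|a_k-p\|$ of $p$, and it is in use only while $N\le2^{k+3}$. By (4.1), $N\|y_N-Ty_N\|\le64\|a_k-p\|\to0$. $\square$

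The next theorem is the counterpart of Theorem 1.1 for mappings defined by the norm. An operator $A\subset E\times E$ is *$m$-accretive* if $(I+rA)^{-1}$ is a nonexpansive mapping defined on all of $E$ for each $r>0$.

**Theorem 4.2.** *Let $S,T:C\to C$ be continuous pseudo-contractions, let $A$ be $m$-accretive with domain in $C$, and put $Q=(I+A)^{-1}$. In each case below there is one method, independent of the operators, which converges strongly to a point of $\Omega$ whenever $\Omega\ne\emptyset$:*

(1) *$E$ has the fixed point property, $\Omega=F(T)$, and only $T$ is evaluated;*

(2) *$E$ has the fixed point property, $\Omega=A^{-1}0$, and only $Q$ is evaluated;*

(3) *$E$ is reflexive and strictly convex, $\Omega=F(S)\cap F(T)\cap A^{-1}0$, and only $S$, $T$ and $Q$ are evaluated.*

*Proof.* The mapping $Q:C\to C$ is nonexpansive, and $F(Q)=A^{-1}0$. By Lemma 2.3 and (1.1), $G_T=(2I-T)^{-1}$ defines a nonexpansive self-mapping of $C$ with $F(G_T)=F(T)$, and
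$$\|z-G_Ty\|\le\|2z-Tz-y\|,\quad\forall y,z\in C.\tag{4.2}$$
Form the words in the single letter $T$. Lemma 2.3, applied to the invariant set $K(y)$, shows that $G_Ty\in K(y)$. Since $T$ is continuous, for each $\varepsilon>0$ some $z\in O(y)$ makes the right side of (4.2) at most $\varepsilon$. Testing $w_1y,w_2y,\dots$ in turn finds such a point after finitely many evaluations of $T$.

Thus $G_T$, and likewise $G_S$, can be evaluated to any prescribed accuracy. Apply Theorem 3.3(3) to $\{G_T\}$, $\{Q\}$ and $\{G_S,G_T,Q\}$, respectively. $\square$

Generalized hybrid mappings may be discontinuous, but Lemma 3.1 does not require continuity.

**Theorem 4.3.** *Let $E$ be uniformly convex, and let $\{T_l\}$ be a finite or countable family of generalized hybrid self-mappings of $C$ with $\Omega=\bigcap_lF(T_l)\ne\emptyset$. Then every shrinking orbit sequence converges strongly to a point of $\Omega$.*

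*Proof.* Taking a fixed point for $x$ in (1.2) shows that each $T_l$ is quasi-nonexpansive. So $\Omega$ is closed and (B) holds.

Fix $q\in\Omega$ and $y\in C$. Let $p$ be the point of $K(y)$ nearest to $q$, and choose $y_n\in O(y)$ with $y_n\to p$. We have $T_ly_n\in K(y)$ and $\|T_ly_n-q\|\le\|y_n-q\|\to\|p-q\|$. Uniform convexity gives $T_ly_n\to p$. Applying (1.2) to the pair $(y_n,p)$ and passing to the limit, we get $\|p-T_lp\|^2\le0$. Hence $p\in\Omega$, (A) holds, and Lemma 3.1 applies. $\square$

Finally, the same lemma treats demigeneralized mappings without any projection. Let $E$ be uniformly convex and uniformly smooth, let $JC$ be closed and convex, and let $U:C\to C$ be $\eta$-demigeneralized. Put $U_\lambda x=J^{-1}((1-\lambda)Jx+\lambda JUx)$. Since $\phi(x,y)\le2\langle x-y,Jx-Jy\rangle$, we have
$$\phi(x,U_\lambda x)\le2\lambda\|x-U_\lambda x\|\,\|Jx-JUx\|=o(\lambda)\quad(\lambda\to0).\tag{4.3}$$
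Hence there is a largest $\lambda=\lambda(x)\in\{1,\frac12,\frac14,\dots\}$ with
$$\phi(x,U_\lambda x)\le\tfrac12\lambda(1-\eta)\phi(x,Ux).$$
Define $\widetilde Ux=U_{\lambda(x)}x$.

**Theorem 4.4.** *Let $E$ be uniformly convex and uniformly smooth, and let $JC$ be closed and convex. Consider finitely many demiclosed demigeneralized self-mappings $U$ of $C$ whose common fixed point set $\Omega$ is nonempty. Form words from the mappings $\widetilde U$ and the operation $(x,y)\mapsto J^{-1}(\frac12Jx+\frac12Jy)$. Then every shrinking orbit sequence converges strongly to a point of $\Omega$.*

*Proof.* Demiclosedness shows that $\Omega$ is closed. For $q\in\Omega$, (1.3) gives
$$\begin{aligned}\phi(q,\widetilde Ux)&=\phi(q,x)+\phi(x,\widetilde Ux)-2\lambda(x)\langle x-q,Jx-JUx\rangle\\&\le\phi(q,x)-\tfrac12\lambda(x)(1-\eta)\phi(x,Ux).\end{aligned}\tag{4.4}$$
The function $g(x^*)=\phi(q,J^{-1}x^*)$ is convex, continuous and coercive on $E^*$. Hence $\phi(q,wx)\le\phi(q,x)$ for every word $w$, and (B) follows from Lemma 2.5.

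To verify (A), let $y\in C$. The closure of $J(O(y))$ is convex, so $g$ attains its minimum over it at some point $Jp$. Choose $y_n\in O(y)$ with $y_n\to p$. Since $\widetilde Uy_n\in O(y)$, (4.4) yields
$$\lambda(y_n)\phi(y_n,Uy_n)\to0.\tag{4.5}$$
The sequence $\{Uy_n\}$ is bounded, because (1.3) implies
$$(1-\eta)(\|Uy_n\|-\|y_n\|)^2\le2\|y_n-q\|(\|y_n\|+\|Uy_n\|).$$
Suppose that $\phi(y_n,Uy_n)\ge\varepsilon>0$ along a subsequence. As $J^{-1}$ is uniformly continuous on bounded sets, the estimate (4.3) is uniform in $n$. Thus $\lambda(y_n)$ is bounded away from zero along this subsequence, contrary to (4.5).

Therefore $\phi(y_n,Uy_n)\to0$. Lemma 2.5 and demiclosedness give $Up=p$ for each of the mappings. So (A) holds, and Lemma 3.1 completes the proof. $\square$

The generalized resolvent of a maximal monotone operator with a zero and with domain in $C$ may be taken as one of the mappings in Theorem 4.4; see [22, proof of Theorem 4.8].
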